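# A Short Proof of the Testability of Fair Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lechner, Ben-David, and Urner (2026) show that the fairness of a representation can be tested with $O((d+\log(1/\delta))/\alpha^2)$ examples per subpopulation, provided the downstream classifiers form a class of VC-dimension $d$. This rate rests on the optimal uniform convergence bound for VC classes, whose known proofs pass through covering or packing numbers. We prove the theorem, including that bound, directly from the Sauer–Shelah lemma. The proof uses no covers, no packings and no separate concentration inequality. It thins the class by repeated random sampling. The probability that two classifiers agree on a sample then cancels the exponential moment of their difference.

## 1 Introduction

A representation that is fair for one task may be unfair for the next (Lechner and Ben-David 2022). A user therefore needs a way to check it on the task at hand. Lechner, Ben-David, and Urner (2026), henceforth LBU, ask when this can be done from data. Their study concludes with the following answer (their Theorem 23). Suppose each subpopulation can be sampled separately, and the permitted classifiers have VC-dimension $d$. Then perfect fairness can be distinguished from unfairness $\alpha$, with confidence $1-\delta$, from

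$$O\left(\frac{d+\log(1/\delta)}{\alpha^2}\right)$$

examples. This holds for both demographic parity and equalized odds.

We take this as the main theorem of LBU. Their other theorems adapt earlier impossibility results or follow from a direct calculation with error rates. For this one, they refer to the uniform convergence arguments of Kifer, Ben-David, and Gehrke (2004). The difficulty lies in the rate. A union bound over the patterns on a sample gives $d\log(1/\alpha)$ in place of $d$, and removing the logarithm normally takes several further tools. We replace those tools by one short lemma.

### 1.1 Outline

Section 2 gives the definitions and states the Sauer–Shelah lemma, the only result we import apart from the inequalities of Jensen, Hölder and Markov. Section 3 contains the whole proof of the theorem. Section 4 is independent of it, and shows that neither the sampling assumption nor the rate can be improved in general.

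### 1.2 Related Work

Uniform convergence and the ghost sample argument go back to Vapnik and Chervonenkis (1971). The optimal rate comes from the chaining and covering arguments of Dudley (1978), with refinements by Talagrand (1994), Haussler (1995), and Li, Long, and Srinivasan (2001).

The simplest earlier proofs we know are the textbook one (Devroye and Lugosi 2001; Vershynin 2018) and that of Csikós and Mustafa (2020), who treat the more general relative approximations for finite set systems. Both first prove a packing bound and then chain along maximal packings. The recent real-valued extension by Alon et al. (2026) is also built on covers.

Our Corollary 2 is thus a classical statement, and our contribution is its proof. Several ingredients are borrowed:

- The telescoping sum over scales is the idea of chaining.
- Separating functions by random coordinates is how Dudley (1978) bounds packing numbers.
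- Bounding a maximum by a sum of exponentials is standard (e.g., Massart 2000), as is combining exponential moments by Hölder's inequality.
- Cancelling an exponential moment against a quadratic penalty is familiar from offset Rademacher complexity (Liang, Rakhlin, and Sridharan 2015).

What we have not seen before is to obtain that penalty from the probability of agreeing on a fresh sample. This step is what makes covers unnecessary.

Lower bounds in terms of VC-dimension for a closely related problem, identity testing against a class of distinguishers, are given by Bun, Desai, and Ferreira Pinto Jr. (2026). We claim no new technique in Section 4.

## 2 Setup

The domain $\mathcal X$ is divided into two groups $\mathcal A$ and $\mathcal B$. A *task* is a distribution $P$ over $\mathcal X\times\{0,1\}$. We write $P_G$ for $P$ conditioned on group $G$, and $P_{G,l}$ for $P$ conditioned on group $G$ and label $l$. As in LBU, the events we condition on are assumed to have positive probability.

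A *representation* is a map $\rho:\mathcal X\to\mathcal Z$. Together with a non-empty class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$, it determines the classifiers $\mathcal H_\rho=\{h\circ\rho:h\in\mathcal H\}$.

For a distribution $Q$, let $Q(h)$ be the probability that $h(x)=1$. Let $\widehat Q(h)$ be the corresponding frequency in an i.i.d. sample of size $m$ from $Q$. We make the usual assumption that the suprema over the class are measurable.

**Fairness** The unfairness of $h$ with respect to *demographic parity* (DP) and *equalized odds* (EO) is

$$\mu_P^{\rm DP}(h)=|P_{\mathcal A}(h)-P_{\mathcal B}(h)|,\qquad
\mu_P^{\rm EO}(h)=\frac12\sum_{l\in\{0,1\}}|P_{\mathcal A,l}(h)-P_{\mathcal B,l}(h)|.$$

For $F\in\{{\rm DP},{\rm EO}\}$, we set $\mu_P^F(\mathcal H_\rho)=\sup_{h\in\mathcal H_\rho}\mu_P^F(h)$.

**Definition 1.** Let $\alpha,\delta\in(0,1)$. An *$(\alpha,\delta)$-test* for $F$-fairness of $\mathcal H_\rho$ is a rule that, for every task $P$ and with probability at least $1-\delta$,

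- answers Yes if $\mu_P^F(\mathcal H_\rho)=0$, and
- answers No if $\mu_P^F(\mathcal H_\rho)\ge\alpha$.

A *group-conditional* test receives $m$ independent examples from each $P_G$. A *group-label-conditional* test receives $m$ from each $P_{G,l}$.

As is customary, the rule may depend on $\alpha$ and $\delta$. The end of Section 4 shows that this is necessary for the stated rate.

**VC-dimension** A class of binary functions *shatters* a set if it realizes every binary pattern on it. Its VC-dimension is the largest size of a shattered set. We view vectors in $\{0,1\}^m$ as functions on $\{1,\dots,m\}$.

**Sauer–Shelah lemma** (Sauer 1972; Shelah 1972). *Let $n\ge d\ge1$ be integers. A class of VC-dimension at most $d$ realizes at most $(en/d)^d$ patterns on any set of at most $n$ points.*

## 3 Testing a Class of Finite VC-Dimension

### 3.1 Thinning by Random Samples

Let $\sigma$ be uniform on $\{-1,1\}^m$. If $v\in\{-1,0,1\}^m$ has $r$ non-zero entries, then

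$$\mathbb E\,e^{s\langle\sigma,v\rangle}=(\cosh s)^r\le e^{s^2r/2}.\tag{1}$$

Let $T$ consist of $t$ coordinates, drawn uniformly with replacement and independently of $\sigma$. Two vectors $f,f'\in\{0,1\}^m$ that differ in $r$ places agree on $T$ with probability $(1-r/m)^t\le e^{-tr/m}$. If $s^2/2=t/m$, the two exponents cancel. Whatever the value of $r$, we get

$$\mathbb E\left[\mathbf 1[f=f'\text{ on }T]\;e^{s\langle\sigma,f-f'\rangle}\right]\le1.\tag{2}$$

**Lemma 1.** *Let $d,m\ge1$ be integers, and let $\mathcal F\subseteq\{0,1\}^m$ be non-empty with VC-dimension at most $d$. For $\lambda=\sqrt{d/(2m)}$,*

$$\mathbb E\exp\Big(\lambda\max_{f\in\mathcal F}\langle\sigma,f\rangle\Big)\le e^{8d}.$$

*Proof.* Choose $J\ge1$ with $4^Jd\ge m$, and put $\mathcal F_J=\mathcal F$. For $j=J-1,\dots,1$, draw a fresh sample $T_j$ of $4^jd$ coordinates. Form $\mathcal F_j\subseteq\mathcal F_{j+1}$ by keeping the lexicographically first vector of each pattern on $T_j$. By the Sauer–Shelah lemma,

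$$|\mathcal F_j|\le N_j:=(e4^j)^d\qquad(1\le j\le J).$$

Let $W_j=\max_{f\in\mathcal F_j}\langle\sigma,f\rangle$ and $W_0=0$. We claim that, averaging over both $\sigma$ and the samples,

$$\mathbb E\,e^{2^j\lambda(W_j-W_{j-1})}\le N_j^2\qquad(1\le j\le J).\tag{3}$$

Write $s=2^j\lambda$, so that $s^2/2=4^{j-1}d/m$. For $j=1$, we bound the maximum by a sum and use (1). This gives $\mathbb E\,e^{sW_1}\le N_1e^d\le N_1^2$.

For $j\ge2$, a vector attaining $W_j$ agrees on $T_{j-1}$ with some member of $\mathcal F_{j-1}\subseteq\mathcal F_j$. Hence

$$e^{s(W_j-W_{j-1})}\le\sum_{f,f'\in\mathcal F_j}\mathbf 1[f=f'\text{ on }T_{j-1}]\;e^{s\langle\sigma,f-f'\rangle}.$$

The class $\mathcal F_j$ was formed before $T_{j-1}$ was drawn, so it is independent of $(T_{j-1},\sigma)$. Given $\mathcal F_j$, each term has expectation at most $1$ by (2). This proves (3).

Now write $W_J=\sum_{j=1}^J(W_j-W_{j-1})$. Since $\sum_j2^{-j}\le1$, Hölder's inequality with exponents $2,4,\dots,2^J$ gives

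$$\ln\mathbb E\,e^{\lambda W_J}\le\sum_{j=1}^J2^{-j}\ln N_j^2\le2d\sum_{j\ge1}\frac{1+j\ln4}{2^j}=2d(1+2\ln4)<8d.\qquad\square$$

### 3.2 From the Lemma to the Test

The usual ghost sample turns the lemma into a statement about frequencies.

**Corollary 2.** *Let $d\ge1$ be an integer, and let $\mathcal C$ be a non-empty class of classifiers with VC-dimension at most $d$. For every distribution $Q$ and every $m\ge1$,*

$$\mathbb P\Big[\sup_{h\in\mathcal C}|\widehat Q(h)-Q(h)|\ge26\sqrt{d/m}\Big]\le2e^{-d}.$$

*Proof.* Draw $x_1,\dots,x_m,x_1',\dots,x_m'$ from $Q$, independently of each other and of $\sigma$. Put

$$D=\sup_h\sum_i\big(h(x_i)-Q(h)\big),\qquad W=\sup_h\sum_i\sigma_ih(x_i),\qquad W'=\sup_h\sum_i(-\sigma_i)h(x_i').$$

With $\lambda$ as in Lemma 1,

$$\begin{aligned}
\mathbb E\,e^{\lambda D/2}
&\le\mathbb E\exp\Big(\frac\lambda2\sup_h\sum_i\big(h(x_i)-h(x_i')\big)\Big)\\
&=\mathbb E\exp\Big(\frac\lambda2\sup_h\sum_i\sigma_i\big(h(x_i)-h(x_i')\big)\Big)\\
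&\le\mathbb E\,e^{\lambda(W+W')/2}\le\tfrac12\mathbb E\,e^{\lambda W}+\tfrac12\mathbb E\,e^{\lambda W'}\le e^{8d}.
\end{aligned}$$

The first line is Jensen's inequality. The second holds because exchanging $x_i$ with $x_i'$ preserves the joint distribution. The last step is Lemma 1, applied with the sample points held fixed.

Since $\frac\lambda2\cdot26\sqrt{dm}=13d/\sqrt2>9d$, Markov's inequality gives $\mathbb P[D\ge26\sqrt{dm}]\le e^{-d}$. For deviations in the other direction, apply this to $\{1-h:h\in\mathcal C\}$, which has the same VC-dimension. $\square$

The corollary only requires $d$ to be an upper bound on the VC-dimension. We can therefore reach any confidence level by increasing it.

**Theorem 3** (Theorem 23 of LBU, with explicit constants). *Let $\mathcal H_\rho$ have finite VC-dimension $d$, and let $\alpha,\delta\in(0,1)$. Suppose that*

$$m\ge\frac{11000\,k}{\alpha^2},\qquad\text{where }k=\max\{d,\lceil\ln(8/\delta)\rceil\}.$$

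*Then, with sample size $m$, the class $\mathcal H_\rho$ has*

- *a group-conditional $(\alpha,\delta)$-test for DP-fairness, and*
- *a group-label-conditional $(\alpha,\delta)$-test for EO-fairness.*

*In particular, both sample complexities are $O((d+\log(1/\delta))/\alpha^2)$.*

*Proof.* Compute $\widehat\mu$ by the formula for $\mu_P^F(\mathcal H_\rho)$, with sample frequencies in place of probabilities. Answer Yes if and only if $\widehat\mu<\alpha/2$.

At most four conditional distributions $Q$ are involved. Apply Corollary 2 to each of them, with $k$ in place of $d$. With probability at least $1-8e^{-k}\ge1-\delta$, they all satisfy

$$\sup_{h\in\mathcal H_\rho}|\widehat Q(h)-Q(h)|<26\sqrt{k/m}\le\alpha/4.$$

For either fairness notion, the triangle inequality then gives $|\widehat\mu-\mu_P^F(\mathcal H_\rho)|<\alpha/2$. So the answer is Yes if the unfairness is $0$, and No if it is at least $\alpha$. $\square$

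## 4 Limits of Testability

We first recall why conditional samples are assumed. The next observation collects Claims 17 and 18 and Observation 20 of LBU. It follows their idea of hiding the unfairness in a rare subpopulation, with one construction for all three statements.

**Observation 4.** *Let $\mathcal H=\{0,1\}^{\mathcal Z}$. Suppose $\rho$ is not constant and maps some two points from different groups to the same value. Then, for every sample size $m$:*

- *there is no $(\frac12,\frac14)$-test for DP or for EO that uses i.i.d. examples from $P$, and*
- *there is no group-conditional $(\frac12,\frac14)$-test for EO.*

*Proof.* Take $a\in\mathcal A$, $b\in\mathcal B$ and $c\in\mathcal X$ with $\rho(a)=\rho(b)\ne\rho(c)$. By symmetry, assume $c\in\mathcal A$. For $\eta,\theta\in(0,1)$, let $P$ put mass $\eta$ on $a$ and $1-\eta$ on $b$, with an independent label that equals $1$ with probability $\theta$. Every classifier in $\mathcal H_\rho$ is constant on $\{a,b\}$, and so is fair for $P$.

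Obtain $P'$ by moving the mass of $(a,1)$ to $(c,1)$. For $P'$, the classifier $\mathbf 1[\rho(x)=\rho(c)]$ has DP-unfairness $\theta$ and EO-unfairness $\frac12$.

The samples under $P$ and $P'$ can be coupled to differ with probability at most $m\eta\theta$ in the i.i.d. model, and at most $m\theta$ in the group-conditional model. Take $\theta=\frac12$ and $\eta=\frac1{2m}$ in the first case, and $\theta=\frac1{4m}$ in the second. The probability of answering Yes then changes by at most $\frac14$, while a valid test must change it by at least $\frac12$. $\square$

LBU leave a gap between their upper and lower bounds for VC classes. The standard second moment method for mixtures (Ingster and Suslina 2003) shows that their upper bound is tight in the worst case.

**Claim 5.** *For every $d\ge1$ there is a class $\mathcal H_\rho$ of VC-dimension $d$ for which, whenever $\alpha\le\frac12$ and $\delta\le\frac14$, any test of either kind in Theorem 3 needs*

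$$m\ge\frac{d\ln2+\ln(1/(4\delta))}{8\alpha^2}.$$

*Proof.* Let $N=2^d$, $\mathcal Z=\{-1,1\}^N$ and $\mathcal X=\mathcal Z\times\{\mathcal A,\mathcal B\}$, and let $\rho$ delete the group. Let $\mathcal H$ consist of the $N$ functions $h_i(z)=\mathbf 1[z_i=1]$. Its VC-dimension is at most $\log_2N=d$. It equals $d$, because the rows of a $d\times N$ matrix whose columns list all sign patterns are shattered.

Under $P^0$, let $z$, the group and the label be independent and uniform. Then every classifier is fair. Define $P^i$ in the same way, except that in group $\mathcal A$ the point $z$ has probability $2^{-N}(1+2\alpha z_i)$. Under $P^i$, the classifier $h_i\circ\rho$ has unfairness $\alpha$ for both notions.

The test sees $n\le2m$ points $z^1,\dots,z^n$ from group $\mathcal A$. The likelihood ratio of its input under $P^i$ against $P^0$ is $L_i=\prod_{u=1}^n(1+2\alpha z^u_i)$. We take all expectations under $P^0$. The $L_i$ are independent, with mean $1$ and second moment $(1+4\alpha^2)^n\le e^{8\alpha^2m}$. Their average $L$ thus has variance at most $e^{8\alpha^2m}/N$.

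Let $\varphi\in[0,1]$ be the probability of answering No, given the input. Correctness requires $\mathbb E\varphi\le\delta$ and $\mathbb E[L\varphi]\ge1-\delta$. By the Cauchy–Schwarz inequality,

$$\tfrac12\le1-2\delta\le\mathbb E[(L-1)\varphi]\le\sqrt{\delta e^{8\alpha^2m}/N}.$$

Rearranging proves the claim. $\square$

The same example shows that one rule cannot attain the rate of Theorem 3 for all $\alpha$ and $\delta$ at once. Applying its guarantee with constant $\alpha$ would give $\mathbb E\varphi\le e^{-\Omega(m)}$. Applying it with $\delta=\frac14$ and $\alpha=C/\sqrt m$, for a large constant $C$, would give $\frac34\le\mathbb E[L_1\varphi]\le e^{4C^2}\sqrt{\mathbb E\varphi}$. These are incompatible for large $m$.

## 5 Discussion

**Comparison with the earlier proofs** Our proof shares the Sauer–Shelah lemma and the ghost sample with the textbook proof. Beyond these, the textbook proof needs:

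1. an extraction lemma, showing that a separated family stays distinct on a few random coordinates;
2. a covering bound, obtained by solving the resulting inequality for the size of a packing;
3. a maximal inequality for finitely many sub-Gaussian variables;
4. Dudley's inequality, proved by chaining along covers, and an estimate of its entropy integral;
5. the bounded differences inequality (McDiarmid 1989), for the additive $\log(1/\delta)$ term.

Lemma 1 does the work of all five. It still sums over scales, so it is a form of chaining. However, it never has to show that a vector is close to the one that replaces it, because (2) holds for every pair. And since it bounds an exponential moment, the confidence term comes from Markov's inequality.

**What the rate says about a particular class** Claim 5 concerns the hardest class of each dimension, and other classes can be easier. For fixed $\alpha$ and $\delta$, the DP-fairness of all classifiers over a representation with $d$ values can be tested from $O(d^{2/3})$ examples per group (Chan et al. 2014). So the VC-dimension determines the worst-case cost of testing, but not the cost for each class.
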